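# Hidden Context Probabilities Determine the Minimax Regret of Distributed Bandits with Stage-wise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed linear bandits in which $M$ agents see only a context distribution, yet must meet a baseline constraint in the hidden realized context. Lin and Moothedath reported $\widetilde O(d\sqrt{MT})$ regret for this problem, with communication independent of $T$. We show that neither guarantee extends to instances in which the constraint can bind at the optimum, and we find the correct rate. To every probability vector $w$ on $k\ge3$ contexts we attach a combinatorial invariant $\kappa(w)$. It equals $k-1$ for uniform weights and $2k-3$ for generic weights, and it takes every value in between. With Gaussian noise, a budget of $B\ge M\,\mathrm{polylog}(MT)$ bits and a horizon polynomially large in $M$, the minimax regret is
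$$\widetilde\Theta\Big(MT\,\big(MT+M^{\kappa-1}\min\{B,MT\}\big)^{-1/(2\kappa)}\Big).$$
Three contexts already give $T^{3/4}$ if they are equally likely and $T^{5/6}$ otherwise. A $\sqrt M$ speedup requires $\widetilde\Omega(MT)$ bits.

**Index Terms:** Distributed learning, constrained contextual bandits, hidden contexts, minimax lower bounds.

## I. Introduction

A contextual bandit learner repeatedly chooses an action whose reward depends on a context. In many applications only a forecast of the context is available, and no decision may perform much worse than an existing baseline. Lin and Moothedath [1] studied this situation for $M$ agents with related tasks and a common hidden context. They reported safety in every round, $\widetilde O(d\sqrt{MT})$ regret and $O(M^{1.5}d^3)$ communication. Two features of their treatment suggest asking how far these guarantees can be extended.

First, their gap assumption, read context by context, says that the action with the best mean reward never falls below the baseline. The constraint is then slack at the optimum. Hidden contexts matter most when this fails, as it does in the toy example of [1]. There, the action that is best in the mean earns $4/5$ in the realized context, against $5/6$ for the baseline.

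Second, their algorithm perturbs the baseline feature in arbitrary directions. Such a perturbation need not correspond to an available action.

In this paper the constraint may bind, and the agents explore by diluting available actions with the baseline. They must then learn the worst outcome of an action from a noisy mixture of its outcomes. The difficulty of doing so depends on the arithmetic of the context probabilities.

### A. Our Contributions

1. We determine the minimax exponent $1-1/(2\kappa(w))$ for **every** weight vector $w$ with $k\ge3$. The key step characterizes how many moments two distributions with prescribed weights can share (Lemmas 2 and 7).
2. We prove a lower bound for interactive protocols with a given bit budget (Theorem 1). It holds for $d=2$, identical tasks and one action besides the baseline.
3. We give a safe algorithm that matches this bound up to logarithms, for heterogeneous tasks and time-varying contexts (Theorems 2 and 3).
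4. We show that if the perturbations of [1] are also allowed, the minimax regret is $\widetilde\Theta((MT)^{2/3})$ (Theorem 4).

### B. Related Work

**Constrained bandits:** Stage-wise baseline constraints admit $\widetilde O(\sqrt T)$ regret when features are observed [3], [4]. The lower bound of [5] for stage-wise constraints also has order $\sqrt T$ at a fixed safety margin. Dragazis and Pacchiano [7] obtain that order for a constraint on realized costs. Our algorithm takes from [6] the idea of choosing a direction optimistically and scaling it until it is safe.

The closest lower bound is due to Aggarwal [8]. For online optimization with noisy constraint values, he uses two laws with $2\nu-1$ common moments to force regret or violation of order $T^{1-1/(4\nu)}$. We use the same testing mechanism. His laws are chosen freely to prove an impossibility result. Here the weights are prescribed, and we find the exact exponent for each choice.

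**Mixture estimation:** With unknown weights, the minimax rate for $k$-component Gaussian location mixtures is $n^{-1/(4k-2)}$ [9], [10]. We use the Hermite moment estimators employed in [10] and the classical link between moments and sign changes [17]. For two components with known weights, balanced and unbalanced mixtures are known to have different rates [11].

**Distributed learning:** We synchronize by a determinant rule, following [12], [16]. Our communication bound builds on the two-party inequality of Hadar, Liu, Polyanskiy and Shayevitz [13]. Separating one agent from the rest is a device from [14], and a factor analogous to $M^{\kappa-1}$ appears for frequency moments in [15].

## II. Stochastic Linear Contextual Bandits

**Context distributions:** Action $x$ in context $c$ has expected reward $\phi(x,c)^\top\theta^\star$, where $\phi$ is known and $\theta^\star$ is not. Suppose the learner sees only the law $\mu_t$ of $c_t$. Replacing $\phi$ by its $\mu_t$-average then reduces the unconstrained problem to a linear bandit [2].

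**Stage-wise constraints:** Each action must earn at least a fraction $1-\alpha$ of the baseline reward. When this requirement refers to the realized $c_t$, averaged features no longer determine which actions are safe.

## III. Problem Formulation and Notation

**Notations:** Fix a positive probability vector $w=(w_1,\dots,w_k)$ with $k\ge3$, and write $w(S)=\sum_{j\in S}w_j$. Fix also $d\ge2$, $\alpha\in(0,1)$, $\sigma>0$ and $r_l,\delta\in(0,w_{\min}/4]$. Constants $c,C>0$ depend only on these parameters and may change between occurrences. A tilde hides powers of $L=\log(3MT)$. The Hermite polynomials are defined by $e^{xu-x^2/2}=\sum_n x^n\mathrm{He}_n(u)/n!$.

**Problem Formulation:** As in [1], agent $i$ has an index set $I_i\subseteq[d]$, and $\phi_i$ is $\phi$ with the other coordinates set to zero. In round $t$ the agents see $\mu_t=\sum_jw_j\delta_{c_{t,j}}$, whose support may vary with $t$. Agent $i$ has a baseline action $x_{b_t,i}$ in the finite action set $\mathcal A$. These sequences are fixed before play.

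Each agent chooses $x\in\mathcal A$ and a dilution $\rho\in[0,1]$. A single hidden $c_t\sim\mu_t$ is then drawn, and agent $i$ observes
$$y_{t,i}=\big[(1-\rho)\phi_i(x_{b_t,i},c_t)+\rho\,\phi_i(x,c_t)\big]^\top\theta^\star+\sigma\eta_{t,i}.$$

**Assumption 1.** The $\eta_{t,i}$ are independent standard Gaussians, and $\sigma$ is known. Moreover, $\|\phi\|_2\le1$, $\|\theta^\star\|_2\le1$ and $\phi_i^\top\theta^\star\in[0,1]$.

**Assumption 2.** The baseline reward $r_{t,i}\ge r_l$ is announced before the agent acts and is the same in all $k$ contexts. Agents with the same index set have the same baseline.

**Constraint 1.** With probability at least $1-\delta$, the noiseless reward $y_{t,i}-\sigma\eta_{t,i}$ is at least $(1-\alpha)r_{t,i}$ for all $t$ and $i$.

An algorithm is *safe* if it meets Constraint 1 on every instance. The regret $\mathcal R_T$ sums, over agents and rounds, the loss in $\mu_t$-mean reward relative to the best pair $(x,\rho)$ that meets the threshold in all $k$ contexts.

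Communication takes place between rounds. At the start of a break any agent may call the server, which then exchanges messages with individual agents as it chooses. Every call or message costs at least one bit, and at most $B$ bits are used on every run. Shared randomness is free. Let $\mathcal R^\star(M,T,B)$ be the minimax expected regret of safe algorithms.

**Alternation number:** A *chain of length $n$* consists of two nested sequences $S_1\subseteq\dots\subseteq S_{n+1}$ and $S'_1\subseteq\dots\subseteq S'_{n+1}$ of subsets of $[k]$ such that

- the differences $\Delta_l=w(S_l)-w(S'_l)$, for $l\le n$, are nonzero and alternate in sign;
- $w(S_{n+1})=w(S'_{n+1})<1$.

The *alternation number* $\kappa=\kappa(w)$ is the greatest length of a chain. Informally, two copies of the weights are loaded onto the two pans of a balance. The balance should tip back and forth as often as possible and end level, with some weights unused.

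**Lemma 1.** *Let $N$ be the larger of $2$ and the multiplicity of $w_{\min}$. Then*
$$2k-1-N\le\kappa\le2k-3.$$
*The left inequality is an equality if all weights are integer multiples of $w_{\min}$.*

*Proof.* Starting from empty sets, each of the $n+1$ steps of a chain adds an index. The final sets are proper, so $n+1\le2k-2$.

For the lower bound, discard the second weight in increasing order. There remain $N-1$ copies of $u=w_{\min}$ and larger weights $v_1\le\dots\le v_{k-N}$.

1. Put one copy of $u$ in $S$, and add $v_1,v_2,\dots$ alternately to $S'$ and $S$. The differences $u,\ u-v_1,\ u-v_1+v_2,\dots$ alternate in sign.
2. Add the $v_j$ in reverse order to the sides that lack them. This retraces the differences back to $u$.
3. Add two copies of $u$ to the lighter side, $N-2$ times. Level the sides with one more copy.

This chain has length $1+2(k-N)+(N-2)=2k-1-N$.

Finally, suppose that all weights are multiples of $u$. The case $N=2$ is already settled, so let $N\ge3$. Charge $1/2$ for adding a minimal weight and $1$ for any other. The first and last steps cost at least $1/2$ each. Every other step changes the difference by at least $2u$, so it costs at least $1$. Each final set costs at most $k-(N+1)/2$. Hence $n\le2k-1-N$. ∎

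Thus $\kappa=k-1$ for uniform weights, $\kappa=2k-3$ when the smallest weight occurs at most twice, and every intermediate value occurs. In all cases $\kappa\ge2$.

## IV. Lower Bounds with Context Distribution

### A. Construction of the Hard Instances

We first turn a chain into two distributions with equal moments and different minima.

**Lemma 2.** *Take a chain of length $n\ge2$. Its final sets can be labelled $J_+,J_-$ so that there are points $b_j^\pm\in[0,1]$, for $j\in J_\pm$, with the following property. The probability measures $\lambda_\pm\propto\sum_{j\in J_\pm}w_j\delta_{b_j^\pm}$ have the same first $n-1$ moments, and $\min b^-=0<\min b^+$.*

*Proof.* We may assume $\Delta_1>0$ and replace $S_1'$ by $\emptyset$. For nodes $0=z_0\le\dots\le z_n=1$, put $D=\sum_l\Delta_l\mathbf 1_{[z_{l-1},z_l)}$. We seek nodes with
$$\int_0^1D(z)z^m\,dz=0,\qquad 0\le m\le n-2.\tag{1}$$
A nonzero step function satisfying (1) has at least $n-1$ sign changes. Otherwise some nonzero polynomial of degree at most $n-2$ would have the same sign as $D$. In particular, every solution has distinct nodes.

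Let $O$ be the open orthant of height vectors with signs $+,-,+,\dots$. Let $O'\subseteq O$ consist of those for which (1) is solvable.

- $O'$ is closed in $O$, since the set of nodes is compact.
- $O'$ is open by the implicit function theorem. The Jacobian in $z_1,\dots,z_{n-1}$ has entries $(\Delta_l-\Delta_{l+1})z_l^m$, so it is a Vandermonde matrix with nonzero column factors.
- $O'$ is nonempty. For fixed distinct nodes, (1) consists of $n-1$ homogeneous equations in $n$ heights, and any nonzero solution alternates strictly.

Since $O$ is connected, $O'=O$.

Let $S_0=S_0'=\emptyset$. For $0\le l\le n$, set $b^-_j=z_l$ on $S_{l+1}\setminus S_l$ and $b_j^+=z_l$ on $S'_{l+1}\setminus S'_l$. The two distribution functions differ by a multiple of $D$, so integration by parts turns (1) into equality of moments. Also $\min b^-=0$ and $\min b^+\ge z_1>0$. ∎

**The two instances:** Let $r=w_{\min}/4$, $b_0=\min b^+$ and $0<g\le(1-\alpha)r$. All agents have the same task, and $\mu_t$ is constant. The baseline pays $r$. In context $j$ the only other action pays
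$$R_j^\pm=\begin{cases}(1-\alpha)r+g(b_j^\pm-b_0),&j\in J_\pm,\\ 1/2,&j\notin J_\pm.\end{cases}\tag{2}$$
This is a linear model satisfying Assumptions 1 and 2. Take $\theta^+=(1,0)$, $\theta^-=(0,1)$, baseline feature $(r,r)$ and action features $(R_j^+,R_j^-)$.

Put $\rho_0=\alpha r/(\alpha r+gb_0)$. Let $E_i$ be the event that agent $i$ ever plays this action with $\rho>\rho_0$.

**Lemma 3.** *If a safe algorithm has $|\mathbb P_+(E_i)-\mathbb P_-(E_i)|\le1/4$ for every $i$, then $\mathbb E_+\mathcal R_T\ge cMTg$.*

*Proof.* Under $\theta^-$, playing $\rho>\rho_0$ violates the constraint whenever a context with $b_j^-=0$ is drawn. Applying this at the first such play gives $\mathbb P_-(E_i)\le\delta/w_{\min}\le1/4$. Hence $\mathbb P_+(E_i)\le1/2$.

Under $\theta^+$, the choice $\rho=1$ is safe and has mean reward at least $w_{\min}/2=2r$. No round has negative regret. Outside $E_i$, agent $i$ loses at least $(1-\rho_0)r\ge cg$ in every round. ∎

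Under $\theta^+$ the unconstrained optimum is safe. Our lower bounds therefore also hold against the benchmark of [1].

### B. Information Available to the Agents

We simulate either instance from data handed out in advance. Give agent $i$ the values
$$Y_{t,i}=(g/\sigma)A_t+\eta_{t,i},\qquad t\le T,$$
where the $A_t$ are i.i.d. from $\lambda_\pm$. A shared coin declares round $t$ *low* with probability $w(J_+)=w(J_-)$. In a low round, an agent playing $\rho$ uses the reward
$$(1-\rho)r+\rho\big[(1-\alpha)r-gb_0+\sigma Y_{t,i}\big]+\mathcal N\big(0,\sigma^2(1-\rho^2)\big).$$
In other rounds it uses $(1-\rho)r+\rho/2+\mathcal N(0,\sigma^2)$. This reproduces the joint law of all rewards.

For $s\in[0,1]$, let $\mathbb P_s$ correspond to $A_t\sim\lambda_s=s\lambda_++(1-s)\lambda_-$. Put
$$\beta=\frac{g\sqrt M}{\sigma},\qquad G_t=\frac1{\sqrt M}\sum_i\eta_{t,i},\qquad u_t=\frac1{\sqrt M}\sum_iY_{t,i}=\beta A_t+G_t.$$
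Relative to the standard Gaussian law, $(Y_{t,i})_i$ has density $\Lambda_s(u_t)$, where $\Lambda_s(u)=\int e^{\beta bu-\beta^2b^2/2}\lambda_s(db)$. Every event $E$ determined by $Y$ and the auxiliary randomness therefore satisfies
$$\frac{d}{ds}\mathbb P_s(E)=\mathbb E_s\Big[\mathbf 1_E\sum_tQ_t\Big],\qquad Q_t=\frac{\Lambda_1(u_t)-\Lambda_0(u_t)}{\Lambda_s(u_t)}.\tag{3}$$

**Lemma 4.** *For $\beta\le1$ we have $Q_t=c_*\beta^n\mathrm{He}_n(G_t)+\varepsilon_t$, where $c_*$ is a constant. Under $\mathbb P_s$, the $\varepsilon_t$ are i.i.d. and centered, with $\|\varepsilon_t\|_2\le C\beta^{n+1}$.*

*Proof.* Expand $e^{xu-x^2/2}$ to order $n$ at $x=0$, and substitute $x=\beta b$. The first $n-1$ moments match, so
$$\Lambda_1(u)-\Lambda_0(u)=c_*\beta^n\mathrm{He}_n(u)+O(\beta^{n+1}e^{2|u|}).$$
We also have $\Lambda_s(u)\ge e^{-|u|-1/2}$, $|\Lambda_s(u)-1|\le C\beta e^{2|u|}$ and $|\mathrm{He}_n(u_t)-\mathrm{He}_n(G_t)|\le C\beta e^{|G_t|}$. Hence $|\varepsilon_t|\le C\beta^{n+1}e^{C|G_t|}$. Both $Q_t$ and $\mathrm{He}_n(G_t)$ have mean zero. ∎

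It remains to bound what the messages reveal about the leading term.

**Lemma 5.** *Let agent $i$ hold $\eta_i=(\eta_{t,i})_{t\le T}$, and put $F=\sum_t\mathrm{He}_\kappa(G_t)$. Consider a deterministic protocol in which a server without input exchanges bits with one agent at a time. Suppose its conversations $\Pi_i$ with the agents are self-delimiting and have total length at most $B'$. Then the full transcript $\Pi$ satisfies*
$$\|\mathbb E[F\mid\Pi]\|_2^2\le C\big(TM^{1-\kappa}+1+L^\kappa B'/M\big).$$

*Proof.* For $M=1$, use $\|F\|_2^2=\kappa!\,T$. Let $M\ge2$, and put $F_i=F-\mathbb E[F\mid\eta_{-i}]$.

Reveal $\Pi$ one bit at a time. Each prefix defines a product set of inputs, so the inputs stay conditionally independent. A server bit carries no new information. A bit from agent $i$ leaves the conditional law of $\eta_{-i}$ unchanged, so it changes the conditional means of $F$ and $F_i$ equally. Orthogonality of martingale increments gives
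$$\|\mathbb E[F\mid\Pi]\|_2^2\le\sum_i\|\mathbb E[F_i\mid\Pi]\|_2^2.\tag{4}$$

Fix $i$. Write $X_t=\eta_{t,i}$ and $Z_t=(M-1)^{-1/2}\sum_{i'\ne i}\eta_{t,i'}$. We claim that if $\psi,\psi'$ are bounded by $1$ and have Gaussian mean zero, then
$$\Big\|\mathbb E\Big[\sum_t\psi(X_t)\psi'(Z_t)\,\Big|\,\Pi\Big]\Big\|_2^2\le2H(\Pi_i).\tag{5}$$

To prove this, draw signs $\xi_t,\xi_t'$ that are independent given $\eta$, with means $\psi(X_t)$ and $\psi'(Z_t)$. Unconditionally they are independent and uniform. We can view $\eta_i$ as sampled privately from $\xi$, and $\eta_{-i}$ as sampled privately from $\xi'$. Then $\Pi_i$ is a two-party protocol on $(\xi,\xi')$.

If each pair of signs is instead given correlation $\varrho$, the likelihood ratio of the finite-valued variable $(\Pi_i,\xi')$ is
$$1+\varrho K+O(\varrho^2),\qquad K=\sum_t\xi_t'\,\mathbb E[\xi_t\mid\Pi_i].$$
Letting $\varrho\to0$ in Proposition 1 (Appendix B) gives $\mathbb EK^2\le2H(\Pi_i)$. Given $\Pi_i$, the vector $\xi$ is independent of $(\xi',\eta_{-i})$, and $\Pi$ is a function of $(\Pi_i,\eta_{-i})$. The conditional expectation in (5) therefore equals $\mathbb E[K\mid\Pi]$. Jensen's inequality proves the claim.

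The generating function of the Hermite polynomials gives
$$F_i=\sum_{m=1}^{\kappa}\binom\kappa m M^{-m/2}(1-1/M)^{(\kappa-m)/2}\sum_t\mathrm{He}_m(X_t)\mathrm{He}_{\kappa-m}(Z_t).$$
The term $m=\kappa$ has squared norm $\kappa!\,TM^{-\kappa}$. For $m<\kappa$, set each Hermite factor to zero outside $[-C\sqrt L,C\sqrt L]$ and recenter it. This changes the inner sum by $O(1)$ in $L^2$. The product of the two new sup norms is at most $CL^{\kappa/2}$. By (5),
$$\|\mathbb E[F_i\mid\Pi]\|_2^2\le C\big(TM^{-\kappa}+M^{-1}+M^{-1}L^\kappa H(\Pi_i)\big).$$
Sum over $i$, using (4) and $\sum_iH(\Pi_i)\le B'$. ∎

### C. Regret Analysis

**Theorem 1.** *For all $M,T,B$,*
$$\mathcal R^\star\ge c\sqrt M\,T^{1-1/(2\kappa)}.$$
*If $T\ge M^{\kappa^2}$ and $B\ge M$, then also*
$$\mathcal R^\star\ge cMT\big(MT+L^{\kappa+1}M^{\kappa-1}B\big)^{-1/(2\kappa)}.$$

*Proof.* Use a chain of length $\kappa$. By (3) and Lemma 4,
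$$\Big|\frac d{ds}\mathbb P_s(E_i)\Big|\le C\beta^\kappa\big(|\mathbb E_s[\mathbf 1_{E_i}F]|+\beta\sqrt T\big).\tag{6}$$
The right side is at most $C\beta^\kappa\sqrt T$. Take $\beta=cT^{-1/(2\kappa)}$, integrate over $s$, and apply Lemma 3 with $g=\sigma\beta/\sqrt M$. This proves the first bound.

For the second, we convert the algorithm into a protocol in which timing carries no free information. Each agent first reports when it would next call the server if it heard nothing, and it updates this report after every exchange. The server processes the breaks in order and time-stamps its messages. At the end it asks each agent for $\mathbf 1_{E_i}$. With self-delimiting encodings, this uses $B'\le C(B+M)L$ bits.

Condition on $(A_t)$ and all auxiliary randomness. The protocol becomes a deterministic function of $\eta$, so Lemma 5 applies. The square of (6) is thus at most
$$C\beta^{2\kappa}\big(TM^{1-\kappa}+L^{\kappa+1}B/M+\beta^2T\big).$$
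Take $\beta=c(TM^{1-\kappa}+L^{\kappa+1}B/M)^{-1/(2\kappa)}$. Since $T\ge M^{\kappa^2}$, we have $\beta^2\le M^{1-\kappa}$. Hence (6) is at most $1/4$ for small $c$, and Lemma 3 completes the proof. ∎

## V. A Matching Distributed Algorithm

### A. Proposed Algorithm

We first treat agents with a common task, and drop the task index. All of them will play the same action. Let $m_0=\alpha r_l$, and define
$$a_{t,j}(x,\theta)=\big(\phi(x,c_{t,j})-\phi(x_{b_t},c_{t,j})\big)^\top\theta,\qquad 
\rho_t(x,\theta)=\frac{\alpha r_t}{\max\{\alpha r_t,\,-\min_ja_{t,j}(x,\theta)\}}.$$
For $\|\theta\|\le1$ we have $a_{t,j}\in[-2,2]$ and $\rho_t(x,\theta)\in[m_0/2,1]$. The largest safe dilution of $x$ is $\rho_t(x,\theta^\star)$.

**Algorithm 1.** In round $t$, with the confidence set $\mathcal B_t$ defined below:

1. Choose $(x_t,\tilde\theta_t)\in\mathcal A\times\mathcal B_t$ to maximize $\rho_t(x,\theta)\sum_jw_ja_{t,j}(x,\theta)$.
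2. Play $x_t$ with dilution $\rho_t=\min_{\theta\in\mathcal B_t}\rho_t(x_t,\theta)$. Agent $i$ records $o_{t,i}=(y_{t,i}-r_t)/\rho_t$.
3. Toss a shared coin with success probability $f=\min\{1,cB/(MTL)\}$. On success the round is *polled*: the server collects the $o_{t,i}$ and returns their average $\bar o_t$.
4. Update the regressions below, and synchronize if a determinant has doubled.

If $\mathcal B_t$ is empty, or an exchange would exceed the budget, the agents play the baseline from then on.

**Test polynomials:** Put $\nu_{t,\theta}=\sum_jw_j\delta_{a_{t,j}(x_t,\theta)}$. Each $o_{t,i}$ is a common draw from $\nu_{t,\theta^\star}$ plus Gaussian noise of variance $v_t=\sigma^2/\rho_t^2\le C$. For a polynomial $q$, define $\hat q_v=\sum_n(-v/2)^nq^{(2n)}/n!$. Then
$$\hat q_v(a+\sqrt v\,\eta)=\sum_nq^{(n)}(a)\,v^{n/2}\,\mathrm{He}_n(\eta)/n!,\tag{7}$$
so this is an unbiased estimate of $q(a)$.

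Let $\ell$ and $h$ be the smallest and largest atoms of $\nu_{t,\tilde\theta_t}$. Put $\tau=\tau_0/\sqrt M$, with $\tau_0$ from Lemma 7. Call the round *polarized* if $h-\ell\ge m_0/2$ and, for every $\theta\in\mathcal B_t$, all atoms of $\nu_{t,\theta}$ lie within $2\tau$ of $\{\ell,h\}$.

For $1\le m\le2k-1$, let $e_{m,-}$ be the polynomial of degree at most $4k-1$ whose derivatives of orders $0,\dots,2k-1$ vanish at $\ell$ and $h$, except that $e_{m,-}^{(m)}(\ell)=1$. Define $e_{m,+}$ with the two points exchanged. Their coefficients are bounded by $C$ when $h-\ell\ge m_0/2$.

We run a separate regression for each row below, each $m\in[2k-1]$ and each sign.

| Type | Test polynomial $q$ | Response | Rounds used |
|---|---|---|---|
| coarse | $z^m$ | $\frac1M\sum_i\hat q_{v_t}(o_{t,i})$ | all |
| local | $M^{1/2}e_{m,\pm}$ | $\frac1M\sum_i\hat q_{v_t}(o_{t,i})$ | polarized |
| pooled | $M^{m/2}e_{m,\pm}$ | $\hat q_{v_t/M}(\bar o_t)$ | polarized and polled |

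In unpolarized rounds, set $q=0$ for the last two types. The polynomials $e_{m,\pm}$ nearly vanish at every atom. This suppresses the randomness of the shared context, which averaging over agents cannot remove.

**Construction of the confidence set:** Let $\Gamma(\theta)$ list the monomials in $\theta$ of degree below $4k$. Then $\int q\,d\nu_{t,\theta}=\varphi_t^\top\Gamma(\theta)$ for a known vector $\varphi_t$ with $\|\varphi_t\|\le CM^k$. Each regression maintains
$$V=I+\sum_t\varphi_t\varphi_t^\top,\qquad U=\sum_t\varphi_t\cdot(\text{response}),$$
where the sums run over the rounds it has used.

Every agent knows each $V$. The pooled vectors $U$ are updated at each poll. For the other types, each agent stores its share of $U$. These shares are summed through the server whenever some coarse or local $\det V$ exceeds twice its value at the previous synchronization.

Let $(\bar V,\bar U)$ denote the latest shared pair. The set $\mathcal B_t$ consists of all $\theta$ in the unit ball such that, in every regression,
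$$\|\bar V\Gamma(\theta)-\bar U\|_{\bar V^{-1}}\le\bar\beta:=CL^{2k+1}.$$
Transmitted numbers are clipped and rounded to $CL$ bits.

### B. Theoretical Analysis on Safety Guarantees

**Lemma 6.** *Suppose $B\ge C_0ML^2$ for a large constant $C_0$. With probability at least $1-\delta/(2^dMT)$, the algorithm stays within its budget and $\theta^\star\in\mathcal B_t$ for all $t$. On this event every action is safe in all $k$ contexts.*

*Proof.* Consider a round with $\theta^\star\in\mathcal B_t$, an event determined by the past. By (7), each response has conditional mean $\varphi_t^\top\Gamma(\theta^\star)$. If the round is polarized, every true atom $a$ satisfies
$$|e_{m,\pm}^{(n)}(a)|\le CM^{-(m-n)_+/2}.$$

Given the context, each response is a Gaussian polynomial of degree below $4k$. Its second moment is at most $C$:

- For a coarse response, this is immediate from (7).
- For a local response, the term $n=0$ is bounded. The rest is an average of $M$ independent centered variables of variance at most $CM$.
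- For a pooled response, the $n$th coefficient is at most $CM^{m/2-(m-n)_+/2-n/2}\le C$.

By Proposition 2, the regression error has conditional $L^p$ norm at most $Cp^{2k}$.

In the analysis, set the error to zero when $\theta^\star\notin\mathcal B_t$, truncate it at $CL^{2k}$, and recenter it. For a suitable $C$, the probability of any truncation is at most an arbitrarily high fixed power of $1/(3MT)$. The centering constants are at most $1/T$, so together they contribute at most $1$ to the $V^{-1}$-norm.

Since $\log\det V\le CL$ and $\|\Gamma(\theta^\star)\|\le C$, Proposition 3(i) now gives the radius $\bar\beta$. On the high-probability event that all $|\eta_{t,i}|\le CL$, no clipping occurs and rounding changes each $U$ by at most $1$. Induction on $t$ gives $\theta^\star\in\mathcal B_t$ throughout, and Step 2 then ensures safety.

There are at most $CL$ synchronizations. By a Chernoff bound there are, with the required probability, at most $2fT+CL$ polls. Each exchange costs at most $CML$ bits, so the total is at most $B$. ∎

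### C. Regret Analysis

The next lemma is the converse of Lemma 2. Let $\nu=\sum_jw_j\delta_{a_j}$ and $\nu'=\sum_jw_j\delta_{a'_j}$ be supported in $[-2,2]$. Write
$$\ell=\min a,\qquad h=\max a,\qquad g=\ell-\min a',\qquad\epsilon=\max_{m\le2k-1}\Big|\int z^m\,d(\nu-\nu')\Big|.$$

**Lemma 7.** *There are constants $\tau_0,c_0\in(0,1)$ such that the following holds whenever $0<\tau\le\tau_0$ and $\epsilon\le c_0\tau^{2k-1}$.*

*(a) Every atom of $\nu'$ is within $\tau/(4k)$ of an atom of $\nu$.*

*Suppose also that $g>0$, $\min a'<-m_0$ and $h\ge0$. Then $g\le\tau$ and $h-\ell\ge m_0/2$. Moreover:*

*(b) If some atom of $\nu$ is farther than $\tau$ from $\{\ell,h\}$, then $g^{\kappa-1}\le C\tau^{-2k}\epsilon$.*

*(c) Otherwise,*
$$g^\kappa\le C\sum_{m,\pm}\tau^{(\kappa-m)_+}\Big|\int e_{m,\pm}\,d(\nu-\nu')\Big|.$$

*Proof.* Put $S(z)=\{j:a_j'\le z\}$, $S'(z)=\{j:a_j\le z\}$ and $D(z)=w(S(z))-w(S'(z))$. Integration by parts gives
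$$\int q\,d(\nu-\nu')=\int q'D\,dz.\tag{8}$$
There are finitely many subset sums, so $|D|\ge c$ wherever $D\ne0$.

Locate each sign change of $D$ at the first point where the new sign appears. There are at most $2k-2$ sign changes. Let $p$ be the monic polynomial with these roots. Then $pD$ has constant sign, and (8) gives
$$\int|pD|\le C\epsilon.\tag{9}$$
We also use the following fact: the absolute value of a monic polynomial of degree $n$ has integral at least $c_n\,l^{n+1}$ over any interval of length $l$. It follows by rescaling and equivalence of norms.

*(a)* Let $\tau'=\tau/(4k)$. For small $c_0$, (9) forces $D$ to have a zero in every open interval of length $\tau'$. Suppose $z$ is farther than $\tau'$ from the atoms of $\nu$. Then $D$ is nondecreasing on $(z-\tau',z+\tau')$ and has zeros on both sides of $z$ in that interval. Hence $D$ vanishes near $z$, and $z$ is not an atom of $\nu'$.

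This proves (a). The bounds on $g$ and $h-\ell$ follow when $\tau_0\le m_0/2$. Note also that $D\ge w_{\min}$ on $[\ell-g,\ell)$.

*(b)* On each side of the given atom, two consecutive atoms of $\nu$ are more than $4\tau'$ apart. Let $z_1<z_2$ be the midpoints of these gaps. By the proof of (a),
$$w(S(z_1))=w(S'(z_1))<w(S(z_2))=w(S'(z_2))<1.$$

Suppose $D$ had $\kappa-1$ sign changes to the left of $z_1$. They would give $\kappa$ nested pairs $(S(z),S'(z))$ with alternating differences. One of $(S(z_2),S'(z_1))$ and $(S(z_1),S'(z_2))$ would continue the alternation. Ending with $(S(z_2),S'(z_2))$ would produce a chain of length $\kappa+1$, which is impossible.

Thus at most $\kappa-2$ roots of $p$ lie to the left of $z_1$. The others are at distance at least $2\tau'$ from $[\ell-g,\ell]$. Restricting (9) to this interval gives $c\tau^{2k}g^{\kappa-1}\le C\epsilon$.

*(c)* Now $D$ vanishes outside $K_-=[\ell-2\tau,\ell+2\tau]$ and $K_+=[h-2\tau,h+2\tau]$, which are disjoint for small $\tau_0$. Between them the two distribution functions are equal and less than $1$. By the definition of $\kappa$, at most $\kappa-1$ roots of $p$ lie in $K_-$.

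Add roots at $\ell-2\tau$ and $h+2\tau$ until there are exactly $\kappa-1$ in $K_-$ and $2k$ in $K_+$. Choose the sign of the resulting polynomial $P$ so that $PD\ge0$. With $\omega(z)=(z-\ell)(h-z)$, define
$$A=\frac{\int_\ell^hP\omega}{\int_\ell^hP},\qquad q(z)=\int_\ell^zP\cdot(A-\omega).$$

We have $P=\pm(z-\ell)^{\kappa-1}(z-h)^{2k}+O(\tau)$ on $[\ell,h]$, and $h-\ell\ge m_0/2$. For small $\tau_0$, it follows that $c\le A\le C$ and that $A-\omega\ge c/2$ on $K_\pm$. By (8),
$$\int q\,d(\nu-\nu')\ge c\int_{\ell-g}^{\ell}|P|\ge cg^\kappa.$$

The polynomial $q$ vanishes at $\ell$ and $h$, and its degree is $\kappa+2k+2\le4k-1$. Therefore
$$q=\sum_m\big(q^{(m)}(\ell)\,e_{m,-}+q^{(m)}(h)\,e_{m,+}\big).$$
Since $P$ has at least $\kappa-1$ roots within $2\tau$ of each point, both coefficients of order $m$ are $O(\tau^{(\kappa-m)_+})$. This proves (c). ∎

Define
$$\Phi(M,T,B)=MT\big(MT+M^{\kappa-1}\min\{B,MT\}\big)^{-1/(2\kappa)}.$$

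**Theorem 2.** *If $B\ge C_0ML^2$, there is a safe algorithm with*
$$\mathbb E\mathcal R_T\le\widetilde O\Big(\Phi(M,T,B)+M^{1+k/(\kappa-1)}\,T^{1-1/(2\kappa-2)}\Big).$$

*Proof.* Start with a common task. For each regression, consider the capped width
$$\min\Big\{1,\ \sup_{\theta\in\mathcal B_t}\big|\varphi_t^\top(\Gamma(\tilde\theta_t)-\Gamma(\theta))\big|\Big\}\le\min\{1,\,2\bar\beta\|\varphi_t\|_{\bar V^{-1}}\}.$$
Let $W_t^{\rm co}$, $W_t^{\rm lo}$ and $W_t^{\rm po}$ be the maxima over the three types, taken to be zero after any fallback to the baseline. The determinant rule and Proposition 3(ii)–(iii) give
$$\sum_t(W_t^{\rm co})^2+\sum_t(W_t^{\rm lo})^2=\widetilde O(1),\qquad \mathbb E\sum_t(W_t^{\rm po})^2=\widetilde O(1/f).\tag{10}$$
For the last bound, the sum over polled rounds is $\widetilde O(1)$, and the coin of round $t$ is independent of $W_t^{\rm po}$.

Work on the event of Lemma 6, whose complement contributes at most $1$ to the expected regret. Let $\theta'$ attain the minimum in Step 2. Put $\nu=\nu_{t,\tilde\theta_t}$, $\nu'=\nu_{t,\theta'}$ and $\tilde\rho=\rho_t(x_t,\tilde\theta_t)$.

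The baseline has value zero in Step 1, so $\nu$ has nonnegative mean and $h\ge0$. By optimism, the regret of one agent in round $t$ is at most
$$2(\tilde\rho-\rho_t)+W_t^{\rm co}.$$
If $\rho_t<\tilde\rho$, then $\min a'<-m_0$, $g>0$ and $\tilde\rho-\rho_t\le g/m_0$. We bound $g$ in two cases.

- Suppose $W_t^{\rm co}>c_0\tau^{2k-1}$, or that case (b) of Lemma 7 applies. Then $g^{\kappa-1}\le CM^kW_t^{\rm co}$. In the first situation this uses only $g\le4$.
- Otherwise case (c) applies. Part (a), applied to every $\theta\in\mathcal B_t$, shows that the round is polarized. Thus $g^\kappa\le C\min\{M^{-1/2}W_t^{\rm lo},\,M^{-\kappa/2}W_t^{\rm po}\}$. Capping the widths is harmless because $g\le\tau\le M^{-1/2}$.

The regret of one agent in round $t$ is therefore at most
$$C(M^kW_t^{\rm co})^{1/(\kappa-1)}+C\min\big\{M^{-1/2}W_t^{\rm lo},\,M^{-\kappa/2}W_t^{\rm po}\big\}^{1/\kappa}.$$
By (10) and Hölder's inequality, the expected sum over $t$ is
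$$\widetilde O\Big(M^{k/(\kappa-1)}T^{1-1/(2\kappa-2)}+T\max\{MT,\,M^\kappa fT\}^{-1/(2\kappa)}\Big).$$
Since $MfT\ge c\min\{B,MT\}/L$, multiplying by $M$ proves the theorem for a common task.

In general, group the agents by index set into at most $2^d$ teams. A team of size $M'$ runs Algorithm 1 with $BM'/M$ bits. For fixed $B/M$, the rate
$$\Phi=T\big(TM^{1-2\kappa}+M^{-\kappa}\min\{B/M,T\}\big)^{-1/(2\kappa)}$$
increases with $M$, so each team obeys the stated bound. A union bound over the teams gives safety. ∎

**Theorem 3.** *If $T\ge M^{\kappa(\kappa+2k)}$ and $B\ge C_0ML^2$, then*
$$\mathcal R^\star(M,T,B)=\widetilde\Theta\big(\Phi(M,T,B)\big).$$

*Proof.* The larger of the two bounds in Theorem 1 is at least $c\Phi/L$. The condition on $T$ makes the second term in Theorem 2 at most $\sqrt M\,T^{1-1/(2\kappa)}\le2\Phi$. ∎

**Remark.** With $B\ge MT$, the regret is $\widetilde\Theta(\sqrt M\,T^{1-1/(2\kappa)})$. This is a $\sqrt M$ speedup over separate learners. With $C_0ML^2\le B\le T/M^{\kappa-2}$, the regret is $\widetilde\Theta((MT)^{1-1/(2\kappa)})$, and the speedup is only $M^{1/(2\kappa)}$. Attaining the $\sqrt M$ speedup up to logarithms requires $B=\widetilde\Omega(MT)$.

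## VI. Exploration in Arbitrary Directions

We now also allow the perturbations used in [1]. An agent may *probe* by playing the feature $(1-\bar\rho)\phi_i(x_{b_t,i},c_t)+\bar\rho\zeta$, where $\bar\rho=\alpha r_l/2$ and $\zeta$ is any unit vector supported on $I_i$. A probe loses at most $2\bar\rho$ relative to the baseline, so it is safe. The benchmark is unchanged.

**Theorem 4.** *With probes, $T\ge M^2$ and $B\ge CML$, the minimax regret is $\widetilde\Theta((MT)^{2/3})$ for every $w$ with $k\ge3$.*

*Proof.* For the upper bound, each agent in a team of size $M'$ probes each of its coordinates $n=\lceil T^{2/3}M'^{-1/3}\rceil$ times. The team then averages once. This gives a confidence ball of radius $C\sqrt{L/(M'n)}$ for the relevant coordinates.

Run Steps 1 and 2 with this ball, intersected with the unit ball. Since $a_{t,j}$ and $\rho_t(x,\cdot)$ are $C$-Lipschitz in $\theta$, the team's expected regret is at most
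$$CM'n+CM'T\sqrt{L/(M'n)}=\widetilde O((MT)^{2/3}).$$

For the lower bound, use (2) with the length-two chain $(\{1\},\emptyset)$, $(\{1\},\{1,2\})$, $(\{1,2\},\{1,2\})$. Here $J_+=J_-$, so $|R_j^+-R_j^-|\le g$. Represent the instances by
$$\theta^\pm=\big(\tfrac34,\pm2g\big),\qquad\phi(x,c_j)=\Big(\tfrac23(R_j^++R_j^-),\ \frac{R_j^+-R_j^-}{4g}\Big),$$
with baseline feature $(4r/3,0)$. The two means of a probe differ by at most $4g$. Under $\theta^+$, a probe earns at most $3r/2$ and so costs at least $r/2$.

Let $N_p$ count the probes. If $\mathbb E_+N_p\ge(MT)^{2/3}$, the bound follows. Otherwise take $g=c(MT)^{-1/3}$, and reveal all $Y_{t,i}$ and all probe outcomes to everyone.

Lemma 4, with $n=2$ and $s=0$, bounds the $\chi^2$-divergence of each vector $(Y_{t,i})_i$ by $C\beta^4$. The chain rule then gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le CTM^2g^4+Cg^2\,\mathbb E_+N_p.$$
For $T\ge M^2$ and small $c$, this is at most $1/8$. Pinsker's inequality and the proof of Lemma 3 give regret at least $cMTg$. ∎

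**Remark.** Our hard instances satisfy the gap assumption of [1] in $\mu_t$-mean, but not context by context. Theorem 4 shows that the safety and regret guarantees of [1] cannot both hold under the mean reading. The step that fails is in the proof of [1, Lemma 3], where a violation at the realized context is taken to imply a violation in the mean. Our lower bounds make no claim about instances that satisfy the gap assumption in every context.

## VII. Conclusion

When a stage-wise constraint can bind in a hidden context, the minimax regret is governed by the alternation number of the context probabilities. This one integer fixes both the exponent of $T$ and the trade-off between regret and communication.

The constants depend on $d$, $w$ and the other fixed parameters, and the sharp dependence on $M$ is proved only for polynomially large horizons. The upper bound uses Gaussian noise of known variance and is not claimed to be computationally efficient. The sharp dependence on $d$ remains open.

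## Appendix A: Toy Example

Let $k=3$, and let context 3 have the high reward in (2).

For uniform weights, take $b^-=(0,1)$ and $b^+=(\frac12,\frac12)$. The means agree. Here $\kappa=2$, and the exponent is $3/4$.

For $w=(\frac16,\frac13,\frac12)$, take $b^-=(0,\frac34)$ and $b^+=(1,\frac14)$. Under the conditional weights $(\frac13,\frac23)$, both have mean $\frac12$ and second moment $\frac38$. Here $\kappa=3$, and the exponent is $5/6$.

For $k=4$, the pattern of equal weights does not determine the exponent. Weights proportional to $(1,1,1,2)$ have $\kappa=4$ by Lemma 1. Weights proportional to $(2,2,2,3)$ admit the differences $2,-1,1,-1,2,0$, so they have $\kappa=5$. The exponents are $7/8$ and $9/10$.

## Appendix B: Preliminaries

**Proposition 1** ([13], Eq. (10)). *Let two parties hold sequences $\xi,\xi'$ of uniform signs, where the pairs $(\xi_t,\xi_t')$ are i.i.d. with correlation $\varrho$. The transcript $\Pi$ of any interactive protocol with private randomness satisfies*
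$$\mathrm{KL}\big(P^\varrho_{\Pi,\xi'}\,\|\,P^0_{\Pi,\xi'}\big)\le\varrho^2I_\varrho(\Pi;\xi,\xi')\le\varrho^2H_\varrho(\Pi).$$

**Proposition 2** (Gaussian hypercontractivity [18]). *A polynomial $P$ of degree $n$ in independent Gaussians satisfies $\|P\|_p\le(p-1)^{n/2}\|P\|_2$ for $p\ge2$.*

**Proposition 3** ([16], Theorem 1 and Lemmas 11–12). *Let $V_t=I+\sum_{s\le t}\varphi_s\varphi_s^\top$, with $\varphi_s$ predictable.*

*(i) If the errors $\xi_s$ are conditionally $R$-sub-Gaussian, then with probability at least $1-\delta'$, for all $t$,*
$$\Big\|\sum_{s\le t}\varphi_s\xi_s\Big\|_{V_t^{-1}}^2\le2R^2\log\big(\sqrt{\det V_t}/\delta'\big).$$

*(ii) $\sum_{t\le T}\min\{1,\|\varphi_t\|^2_{V_{t-1}^{-1}}\}\le2\log\det V_T$.*

*(iii) For $s\le t$ and every $\varphi$, $\|\varphi\|^2_{V_s^{-1}}\le(\det V_t/\det V_s)\,\|\varphi\|^2_{V_t^{-1}}$.*
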